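# Inference of Causal Effects under an Almost-Acyclicity Constraint: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hult and Zachariah proposed a confidence interval for an average causal effect that requires no choice of control variables. Their main theorem asserts that its coverage tends to the nominal level. We show that the theorem is false as stated: in a Gaussian linear model with two variables, the limiting coverage can be arbitrarily close to zero. We then correct the variance formula, keeping the estimator and the target, and prove the corrected theorem in under a page. It needs two nondegeneracy conditions. We verify both, at all small tolerances, for every nontrivial acyclic linear model with independent noise in which the outcome does not cause the exposure.

## 1 Introduction

A regression estimates the causal effect of an exposure $x$ on an outcome $y$ only if it adjusts for the right variables. Which variables are right depends on a causal graph that is seldom known. Hult and Zachariah [2021], cited below as HZ, avoid this choice. They fit a linear structural causal model (SCM) to all observed variables, require its graph to be acyclic up to a tolerance $\epsilon>0$, and read the effect off the fit.

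Write $\gamma_n$ for the effect fitted from $n$ observations and $\gamma_\circ$ for its population counterpart. Theorem 4 of HZ states that a particular Wald interval $\Gamma_{\alpha,n}$ centered at $\gamma_n$ satisfies

$$\boxed{\lim_{n\to\infty}\mathbb P(\gamma_\circ\in\Gamma_{\alpha,n})=1-\alpha.}\tag{1}$$

**Example: Undercoverage with two variables.** Let $x$ and $e'$ be independent standard normal variables, and let $y=(x+e')/100$. Use the correct noise variances and the tolerance $\epsilon=10^{-7}$ from the experiments of HZ. All their hypotheses hold, yet the coverage of their 95% interval tends to about 14% (Sections 3.2 and 4.1).

**Contribution and related work.** The published statement therefore has no proof, simple or otherwise. What we prove is (1) with a corrected variance (Theorem 3). The estimator and the target are unchanged, the dimension is arbitrary, and neither Gaussianity nor a correct model is assumed.

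Three devices make the proof shorter than the argument in HZ.

- The loss is linear and monotone in the second-moment matrix, so one inequality gives consistency. No compactification, dominating function or uniform law of large numbers is needed.
- Euler's identity shows in one line that the constraint has a nonzero gradient. The fact itself is known [HZ, Lemma 9; Wei et al., 2020].
- Treating the Lagrange multiplier as an unknown reduces normality to one linear equation. No moving bases or general theorem on M-estimation are needed.

The third device is due to Aitchison and Silvey [1958]; see also Kuchibhotla [2018, Section 6]. The form of the corrected covariance is known from stochastic programming [Shapiro, 1989], which is the closest general theory. We neither invoke that theory nor claim the formula as new. Brunel [2025] treats convex feasible sets, whereas the set here is nonconvex. Strieder and Drton [2023] obtain confidence sets for effects in an unknown graph by a different method, the inversion of tests.

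To our knowledge, the counterexample (Proposition 4) and the verification of the hypotheses at small tolerance (Proposition 5) are new. The proof of Theorem 3 uses neither.

## 2 Problem Formulation

### 2.1 Model Class for the Data-Generating Process

We observe $n$ independent copies of $v=(x,y,z^\top)^\top\in\mathbb R^d$, where $d\ge2$, and write $\mathbb E_n$ for the sample average. Throughout,

$$\mathbb E\|v\|^4<\infty,\qquad S:=\mathbb E[vv^\top]\succ0,$$

and $\Sigma\succ0$ is a given diagonal matrix. The motivating case is the linear SCM

$$v=A^\top v+e,\qquad \mathbb E[e]=0,\qquad \operatorname{Cov}[e]=\Sigma.\tag{2}$$

Here $A$ is a *DAG-matrix*: the graph with an edge $i\to j$ whenever $A_{ij}\neq0$ has no directed cycle.

Candidate matrices $W$ have zero diagonal. We identify $W$ with the vector $\theta\in\mathbb R^p$ of its $p=d(d-1)$ other entries. Zheng et al. [2018] characterized the DAG-matrices as the zeros of

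$$h(\theta):=\operatorname{tr}\exp(W\circ W)-d=\sum_{k\ge1}\frac{\operatorname{tr}[(W\circ W)^k]}{k!},\tag{3}$$

where $\circ$ is the entrywise product. Indeed, the $k$th trace sums the products of squared weights along closed walks of length $k$.

### 2.2 Target Quantity

Define the loss and its averages by

$$\ell_\theta(v):=\tfrac12\|\Sigma^{-1/2}(I-W^\top)v\|^2,\qquad f(\theta):=\mathbb E[\ell_\theta(v)],\qquad f_n(\theta):=\mathbb E_n[\ell_\theta(v)].$$

Then

$$f(\theta)=\tfrac12\operatorname{tr}\big[\Sigma^{-1}(I-W)^\top S(I-W)\big],\tag{4}$$

and $f_n$ is the same expression with $S_n:=\mathbb E_n[vv^\top]$ in place of $S$. The Hessian of $f$ is a principal submatrix of $\Sigma^{-1}\otimes S$, so $f$ is a strictly convex quadratic. Let $\theta_\star$ be its only stationary point, and put $\epsilon_\star:=h(\theta_\star)$.

With $Z:=\operatorname{diag}(0,1,\dots,1)$, the effect of $x$ on $y$ under $W$ is

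$$\gamma(\theta):=M_{21},\qquad M:=(I-ZW^\top)^{-1}.$$

Since $dM=MZ\,(dW)^\top M$, its gradient is

$$\partial\gamma/\partial W_{ij}=M_{i1}(MZ)_{2j}.\tag{5}$$

The target is $\gamma_\circ:=\gamma(\theta_\circ)$ and its estimate is $\gamma_n:=\gamma(\theta_n)$, where

$$\theta_\circ\in\operatorname*{arg\,min}_{h(\theta)\le\epsilon}f(\theta),\qquad \theta_n\in\operatorname*{arg\,min}_{h(\theta)\le\epsilon}f_n(\theta).$$

Any measurable choice of $\theta_n$ is allowed. As in HZ, we assume:

**(R1)** $0<\epsilon<\epsilon_\star$, the minimizer $\theta_\circ$ is unique, and $I-ZW_\circ^\top$ is invertible.

## 3 Results

Section 3.1 contains the corrected theorem and its entire proof. Section 3.2 shows that the correction is necessary.

### 3.1 Derivation of Confidence Interval

**Lemma 1.** *Let $\epsilon>0$. Suppose that $\theta$ minimizes a smooth function $F$ over $\{h\le\epsilon\}$ and that $\nabla F(\theta)\ne0$. Then $q:=\nabla h(\theta)\ne0$, and*

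$$h(\theta)=\epsilon,\qquad \nabla F(\theta)+\lambda q=0,\qquad\text{where }\ \lambda=-\frac{q^\top\nabla F(\theta)}{q^\top q}.\tag{6}$$

*Proof.* A minimizer with nonzero gradient is not an interior point, so $h(\theta)=\epsilon$. The $k$th term of (3) is nonnegative and homogeneous of degree $2k$, so Euler's identity gives $\theta^\top q\ge2h(\theta)>0$. Hence $q\neq0$ and the Lagrange multiplier rule applies. Taking the inner product with $q$ gives the formula for $\lambda$. ∎

**Lemma 2.** *Under (R1), the pair $(f,\theta_\circ)$ satisfies (6) with a multiplier $\lambda_\circ$. Almost surely, $(f_n,\theta_n)$ satisfies (6) with a multiplier $\lambda_n$ for all large $n$, and $(\theta_n,\lambda_n)\to(\theta_\circ,\lambda_\circ)$.*

*Proof.* By the law of large numbers, almost surely $(1-\delta_n)S\preceq S_n\preceq(1+\delta_n)S$ with $\delta_n\to0$. By (4), $(1-\delta_n)f\le f_n\le(1+\delta_n)f$ everywhere. So for large $n$ the minimizer $\theta_n$ exists, and

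$$f(\theta_n)\le\frac{1+\delta_n}{1-\delta_n}\,f(\theta_\circ).$$

Thus $(\theta_n)$ is bounded, and each of its limit points is a feasible minimizer of $f$. Uniqueness gives $\theta_n\to\theta_\circ$.

It follows that $\nabla f_n(\theta_n)\to\nabla f(\theta_\circ)$, which is nonzero because $\theta_\star$ is infeasible. Lemma 1 therefore applies to both problems, and its formula for $\lambda$ gives $\lambda_n\to\lambda_\circ$. ∎

To define the interval, put

$$q_n:=\nabla h(\theta_n),\quad g_n:=\nabla\gamma(\theta_n),\quad K_n:=\nabla^2f_n,\quad H_n:=K_n+\lambda_n\nabla^2h(\theta_n),$$

and let $J_n$ be the sample covariance matrix of $\nabla\ell_{\theta_n}(v)$. Set

$$B_n:=\begin{bmatrix}H_n&q_n\\ q_n^\top&0\end{bmatrix},\qquad \sigma_n^2:=g_n^\top P_nJ_nP_n\,g_n,\tag{7}$$

where $P_n$ is the upper left $p\times p$ block of $B_n^{-1}$. Where a sample quantity is undefined, give it any value. The subscript $\circ$ denotes the corresponding population quantities at $(\theta_\circ,\lambda_\circ)$.

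We need the population variance to be well defined and nonzero:

**(R2)** $B_\circ$ is invertible.

**(R3)** $\sigma_\circ>0$.

Condition (R2) takes the place of the invertible-Hessian hypothesis in Theorem 5 of HZ. A condition like (R3) is tacit in HZ, whose Wald statistic divides by the variance. Section 4.2 examines both. Let $\Phi$ be the standard normal distribution function and $\zeta:=\Phi^{-1}(1-\alpha/2)$, with $0<\alpha<1$.

**Theorem 3.** *Under (R1)–(R3), the interval*

$$\Gamma_{\alpha,n}:=\big[\gamma_n-\zeta\sigma_n/\sqrt n,\ \ \gamma_n+\zeta\sigma_n/\sqrt n\big]$$

*satisfies (1). If $\sigma_n$ is replaced by a nonnegative statistic converging in probability to $\rho\sigma_\circ$, the coverage tends to $2\Phi(\rho\zeta)-1$.*

*Proof.* Write $\eta=(\theta,\lambda)$ and

$$\psi_n(\eta):=\begin{bmatrix}\nabla f_n(\theta)+\lambda\nabla h(\theta)\\ h(\theta)-\epsilon\end{bmatrix},\qquad \xi_n:=\nabla f_n(\theta_\circ)-\nabla f(\theta_\circ).$$

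By Lemma 2, $\psi_n(\eta_\circ)=(\xi_n,0)$, and almost surely $\psi_n(\eta_n)=0$ for large $n$. Subtracting gives the exact identity

$$\bar B_n(\eta_n-\eta_\circ)=-\begin{bmatrix}\xi_n\\0\end{bmatrix},\tag{8}$$

where $\bar B_n$ is the Jacobian of $\psi_n$ averaged over the segment from $\eta_\circ$ to $\eta_n$. That Jacobian is a continuous function of $(S_n,\eta)$. Hence $\bar B_n$ and $B_n$ both converge almost surely to the invertible matrix $B_\circ$.

The vector $\xi_n$ is a centered sample average of $\nabla\ell_{\theta_\circ}(v)$, which is quadratic in $v$. The central limit theorem gives $\sqrt n\,\xi_n\xrightarrow{d}\mathcal N(0,J_\circ)$. Solving (8) and applying the delta method, we obtain

$$\sqrt n(\theta_n-\theta_\circ)\xrightarrow{d}\mathcal N(0,P_\circ J_\circ P_\circ),\qquad \sqrt n(\gamma_n-\gamma_\circ)\xrightarrow{d}\mathcal N(0,\sigma_\circ^2).$$

Finally, the entries of $J_n$ are polynomials in $\theta_n$ and in sample moments of order at most four. So $J_n\to J_\circ$ and $\sigma_n\to\sigma_\circ>0$ almost surely. Both claims follow from Slutsky's theorem. ∎

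### 3.2 Failure of the Projected Covariance

The interval of HZ, their equation (19), replaces $\sigma_n^2$ by

$$\tilde\sigma_n^2:=g_n^\top K_n^{-1}\Pi_nJ_n\Pi_nK_n^{-1}g_n,\qquad \Pi_n:=I-\frac{q_nq_n^\top}{q_n^\top q_n}.\tag{9}$$

Our correction thus consists of using $P_n$ in place of $K_n^{-1}\Pi_n$. The gradient printed in their equation (21) also differs from (5). For $d=2$ the two gradients agree up to sign, so the following result holds with either.

**Proposition 4.** *Let $0<\epsilon\le1/10$ and $0<s\le1$. Consider the linear SCM*

$$x=e_1,\qquad y=sx+e_2,\qquad e\sim\mathcal N(0,\Sigma),\qquad \Sigma=\operatorname{diag}(1,s^2).$$

*Then (R1)–(R3) hold, but the interval based on (9) has limiting coverage strictly below $1-\alpha$. For each fixed $\epsilon$, this limit tends to $0$ as $s\to0$.*

*Proof.* Write $\theta=(W_{12},W_{21})=(sa,\,b/s)$ and $\bar y=y/s$. Then $I-ZW^\top$ is always invertible, $\gamma=W_{12}$, and

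$$\ell_\theta=\tfrac12(\bar y-ax)^2+\tfrac12(x-b\bar y)^2,\qquad f=\tfrac12(a-1)^2+(b-\tfrac12)^2+\tfrac34,\qquad h=2\cosh(ab)-2.$$

Hence $\epsilon_\star=2\cosh\frac12-2>\frac14>\epsilon$. The constraint reads $|ab|\le c$, where $2\cosh c-2=\epsilon$, so that $0<c\le\sqrt\epsilon<\frac13$.

*The minimizer.* Changing the sign of a negative coordinate lowers $f$. By Lemma 1, every minimizer therefore has $a>0$ and $b=c/a$. Its coordinate $a$ minimizes $F(a):=\frac12(a-1)^2+(c/a-\frac12)^2$, whose derivatives satisfy

$$aF'(a)=b(1-2b)-a(1-a),\qquad D:=a^2F''(a)=a^2+6b^2-2b.$$

At a minimizer, $F(a)\le F(1)<\frac14$ forces $a>\frac14$. Next, $F'(a)=0$ gives $a(1-a)\le\frac18$, which excludes $[\frac14,\frac56]$. Thus

$$a>\tfrac56,\qquad 0<b=c/a<\tfrac25.$$

On $a>\frac56$ we have $D\ge a^2-\frac16>0$. So the minimizer is unique and (R1) holds. From now on $a,b,D$ denote the values at the minimizer. They do not depend on $s$.

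*The two variances.* The vector $w:=(sa,\,-b/s)$ is $a$ times the velocity of the curve $a\mapsto(sa,\,c/(sa))$, and it spans $q_\circ^\perp$. Along this curve, $f+\lambda_\circ h$ equals $F$ plus a constant. Its gradient vanishes at $\theta_\circ$, so differentiating twice gives $w^\top H_\circ w=D>0$.

If $B_\circ(u,\mu)=0$, then $u$ is a multiple of $w$ and $u^\top H_\circ u=0$. This forces $u=0$ and then $\mu=0$, which proves (R2). The equation $B_\circ B_\circ^{-1}=I$ gives $q_\circ^\top P_\circ=0$ and $w^\top H_\circ P_\circ=w^\top$. Therefore

$$P_\circ=\frac{ww^\top}{D},\qquad \Pi_\circ=\frac{ww^\top}{\|w\|^2},\qquad K_\circ=\operatorname{diag}(s^{-2},2s^2),\qquad g_\circ=(1,0).$$

Let $\tau^2:=w^\top J_\circ w$. This is the variance of $a^2x^2+(b-a)x\bar y-b^2\bar y^2$, a nonconstant polynomial in a nondegenerate Gaussian vector. So $\tau>0$, and

$$\sigma_\circ=\frac{sa\tau}{D}>0,\qquad \tilde\sigma_n\to\tilde\sigma_\circ=\frac{s^3a\tau}{\|w\|^2}\quad\text{almost surely}.$$

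In particular (R3) holds. By Theorem 3, the limiting coverage of the HZ interval is $2\Phi(\rho\zeta)-1$, where

$$\boxed{\rho=\frac{\tilde\sigma_\circ}{\sigma_\circ}=\frac{a^2+6b^2-2b}{a^2+b^2/s^4}.}\tag{10}$$

Since $0<b<\frac25$, we have $6b^2-2b<b^2\le b^2/s^4$, so $\rho<1$. Clearly $\rho\to0$ as $s\to0$. ∎

*Remark.* The single model $s=1$ is a counterexample for every $\epsilon\le1/10$. Requiring a smaller tolerance therefore cannot rescue the published statement.

*Remark.* The error in HZ lies in the proof of their Theorem 5, which discards two terms that are in general of order one. The first, in their (28), is $\sqrt n\,\Pi_n\nabla f(\theta_\circ)=\lambda_\circ\Pi_n\sqrt n(q_n-q_\circ)$. The second, in their (30), has a factor that tends to zero but is multiplied by $\sqrt n$. Identity (8) retains both the rotation of the normal vector and the fluctuation of the multiplier.

## 4 Analytical Illustrations

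### 4.1 Calibration

The table gives limiting coverages in the model of Proposition 4 at nominal level 95%. They are evaluated from (10), without simulation. In the last two rows, $c=9/49$ and the minimizer is exactly $(a,b)=(6/7,\,3/14)$.

| $\epsilon$ | $s$ | $\rho$ | Variance (9) | Variance (7) |
|---|---|---|---|---|
| $10^{-7}$ | $1$ | $0.9994$ | 94.99% | 95% |
| $10^{-7}$ | $0.01$ | $0.091$ | 14.1% | 95% |
| $2\cosh\frac9{49}-2\approx0.034$ | $1$ | $38/51$ | 85.6% | 95% |
| $2\cosh\frac9{49}-2\approx0.034$ | $0.5$ | $19/48$ | 56.2% | 95% |

The first row shows how a simulation with unit noise variances can miss the error. The second row differs from the first only in the unit in which $y$ is measured.

### 4.2 Dependence on the DAG Tolerance

The method is intended for the model (2) with a small tolerance. In that regime the hypotheses can be verified, including the uniqueness that HZ assume.

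**Proposition 5.** *Let $v$ follow (2) with $A\ne0$.*

*(a) Conditions (R1) and (R2) hold for all sufficiently small $\epsilon>0$, and $\gamma_\circ\to\gamma(A)$ as $\epsilon\to0$.*

*(b) Suppose also that the components of $e$ are independent and that $A$ has no directed path from $y$ to $x$. Then (R3), and hence (1), holds for all sufficiently small $\epsilon>0$.*

The proof is in Section 6.1. The path condition holds whenever the true effect $\gamma(A)$ is nonzero. The case $A=0$ has $\epsilon_\star=0$ and is also excluded by the hypotheses of HZ.

For general distributions and tolerances, (R2) does not follow from (R1). Section 6.2 gives an example in which (R1) holds but $\gamma_n$ converges only at rate $n^{-1/6}$.

## 5 Conclusion

The coverage theorem of Hult and Zachariah is false as published. With the variance (7), its conclusion follows from a two-sided bound on the loss and one linearization of the Lagrange equations. Outside the cases covered by Proposition 5, (R2) and (R3) remain assumptions. In particular, we have not determined whether (R2) can fail under (2) and (R1) at intermediate tolerances. As in HZ, the theory concerns global minimizers and does not guarantee that a local solver finds them.

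## References

- J. Aitchison and S. D. Silvey. Maximum-likelihood estimation of parameters subject to restraints. *Ann. Math. Statist.* 29:813–828, 1958.
- V.-E. Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612, 2025.
- L. Hult and D. Zachariah. Inference of causal effects when control variables are unknown. *UAI*, PMLR 161:1300–1309, 2021. We follow the text and numbering of arXiv:2012.08154.
- A. K. Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.
- P.-L. Loh and P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *J. Mach. Learn. Res.* 15:3065–3105, 2014.
- A. Shapiro. Asymptotic properties of statistical estimators in stochastic programming. *Ann. Statist.* 17:841–858, 1989.
- D. Strieder and M. Drton. Confidence in causal inference under structure uncertainty in linear causal models with equal variances. arXiv:2309.04298, 2023.
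- D. Wei, T. Gao and Y. Yu. DAGs with No Fears: A closer look at continuous optimization for learning Bayesian networks. arXiv:2010.09133, 2020.
- R. Wu, Z. Chen, H. Xie, D. Lian and E. Chen. Support selection beyond smooth DAG exactness: Completion geometry, score margins, and selective certificates. arXiv:2608.08103, 2026.
- X. Zheng, B. Aragam, P. Ravikumar and E. P. Xing. DAGs with NO TEARS: Continuous optimization for structure learning. arXiv:1803.01422, 2018.

## 6 Supplementary Material

Nothing in Section 3 depends on this section.

### 6.1 Proof of Proposition 5

We use one external result [Loh and Bühlmann, 2014, Theorem 7]: under (2), $A$ is the unique minimizer of $f$ among DAG-matrices. Their independence assumption on the noise is immaterial here, because $f$ depends on the distribution only through $S$.

Let $\mathcal M$ be the set of minimizers of $f$ over $\{h\le\epsilon\}$. On $\mathcal M$ we have $f\le f(A)$. So $\mathcal M$ stays bounded as $\epsilon\to0$, and its only possible limit point is $A$. Since $ZA^\top$ is nilpotent, $I-ZW^\top$ is invertible on $\mathcal M$ for small $\epsilon$, and $\gamma_\circ\to\gamma(A)$.

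**Step 1: Expansions at $A$.** Call a position $(i,j)$ *backward* if $A$ has a directed path from $j$ to $i$. The matrix $A$ vanishes at these positions. Write $W-A=\Delta=(r,t)$, where $r$ collects the backward entries and $t$ the other off-diagonal entries.

At $A$,

$$\partial f/\partial W_{ij}=-\mathbb E[v_ie_j]/\Sigma_{jj}=-[(I-A)^{-1}]_{ji}.$$

This vanishes unless $(i,j)$ is backward. It does not vanish at every position, because $(I-A)^{-1}$ has unit diagonal and differs from $I$. Thus, with $K:=\nabla^2f\succ0$,

$$f=f(A)+G^\top r+\tfrac12\Delta^\top K\Delta,\qquad G\neq0.\tag{11}$$

In particular $f(\theta_\star)<f(A)$. So $\theta_\star$ is not a DAG-matrix, and $\epsilon_\star>0$.

Differentiating (3) gives $\partial h/\partial W_{ij}=2W_{ij}[\exp(W\circ W)]_{ji}$. Hence $\nabla_rh=2C(r,t)\,r$ for a smooth diagonal matrix $C(r,t)$. By the definition of backward positions, $C:=C(0,0)\succ0$. Integrating,

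$$h(r,t)=h(0,t)+\int_0^1 2\omega\; r^\top C(\omega r,t)\,r\;d\omega.$$

Every closed walk takes a step that is not an edge of $A$. If it takes only one, that step is backward. So at $r=0$, each nonzero product in (3) contains at least two squared coordinates of $t$, counted with multiplicity. The Taylor series of $h(0,t)$ therefore has no terms of degree below four. (Wu et al. [2026] study such vanishing orders in general.) As $\Delta\to0$, we obtain

$$h(r,t)=h(0,t)+(1+o(1))\,r^\top Cr,\qquad h(0,t)\ge0=h(0,0),\tag{12}$$

$$\nabla^2_{rr}h=2C+o(1),\qquad \nabla^2_{rt}h=O(\|r\|),\qquad \nabla^2_{tt}h=O(\|\Delta\|^2).\tag{13}$$

**Step 2: Location of the minimizers.** From here on $\epsilon\to0$, and all estimates are uniform on $\mathcal M$. Put $\kappa:=\|C^{-1/2}G\|>0$. By (12), points of $\mathcal M$ satisfy $r^\top Cr\le(1+o(1))\epsilon$. By Cauchy–Schwarz,

$$G^\top r\ge-(\kappa+o(1))\sqrt\epsilon.$$

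For each fixed $\beta\in(0,1)$, the point $t=0$, $r=-\beta\sqrt\epsilon\,C^{-1}G/\kappa$ is feasible for small $\epsilon$, again by (12). Comparing with this point in (11) and letting $\beta\uparrow1$ shows that, on $\mathcal M$,

$$G^\top r+\tfrac12\Delta^\top K\Delta\le-(\kappa-o(1))\sqrt\epsilon.$$

Together these bounds give

$$-G^\top r\sim\kappa\sqrt\epsilon,\qquad \|r\|\asymp\sqrt\epsilon,\qquad \|\Delta\|^2=o(\sqrt\epsilon).\tag{14}$$

**Step 3: Conditions (R1) and (R2).** For $\epsilon<\epsilon_\star$, Lemma 1 applies at every point of $\mathcal M$. Fix $\theta_\circ\in\mathcal M$, with multiplier $\lambda$. The inner product of $r$ with the $r$-block of the Lagrange equation is

$$G^\top r+o(\|r\|)+2\lambda(1+o(1))\,r^\top Cr=0.$$

By (14), $\lambda$ is positive and $\lambda\asymp\epsilon^{-1/2}$.

The upper bounds on $\|r\|$ and $\|\Delta\|$ in (14) extend to the convex hull of $\mathcal M$. There, (13) gives

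$$\lambda\nabla^2h=\begin{bmatrix}\lambda(2C+o(1))&O(1)\\O(1)&o(1)\end{bmatrix}.$$

For a vector $u=(u_r,u_t)$, bound the cross term using $2\|u_r\|\|u_t\|\le\lambda^{1/2}\|u_r\|^2+\lambda^{-1/2}\|u_t\|^2$. Since $\lambda\to\infty$, there is a constant $m>0$ such that, for small $\epsilon$ and all $u$,

$$u^\top(K+\lambda\nabla^2h)\,u\ge m\big(\|u\|^2+\lambda\|u_r\|^2\big)\tag{15}$$

throughout the hull.

Thus $f+\lambda h$ is strictly convex on the hull and stationary at $\theta_\circ$. It is also constant on $\mathcal M$, where $h=\epsilon$. Hence $\mathcal M=\{\theta_\circ\}$. Finally, $H_\circ\succ0$ and $q_\circ\ne0$ make $B_\circ$ invertible. This proves (a).

**Step 4: Condition (R3).** Let $u:=P_\circ g_\circ$, so that $\sigma_\circ^2=\operatorname{Var}[u^\top\nabla\ell_{\theta_\circ}(v)]$. The vector $q_\circ$ is a multiple of $\nabla f(\theta_\circ)=(G,0)+K\Delta$. The definition of $P_\circ$ therefore gives, for some scalar $\mu$,

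$$H_\circ u+\mu\big[(G,0)+K\Delta\big]=g_\circ,\qquad u^\top H_\circ u=g_\circ^\top u.\tag{16}$$

The second equation and (15) yield $u=O(1)$ and $u_r=O(\epsilon^{1/4})$. The $r$-block of the first equation then gives $\mu=O(\epsilon^{-1/4})$, so $\mu K\Delta\to0$ by (14). Its $t$-block now shows that

$$u\to\big(0,\ K_{tt}^{-1}\nabla_t\gamma(A)\big).$$

To evaluate the limit, let $N_j$ be the set of nodes other than $j$ and its descendants. The $t$-positions in column $j$ are the $(i,j)$ with $i\in N_j$. The matrix $K_{tt}$ is block diagonal, with blocks $S_{N_jN_j}/\Sigma_{jj}$. At $A$ we have

$$\partial\ell/\partial W_{ij}=-v_ie_j/\Sigma_{jj},\qquad M_{i1}=\mathbb E[v_ie_1]/\Sigma_{11}.$$

By (5), with $M$ evaluated at $A$, the variable $u^\top\nabla\ell_{\theta_\circ}(v)$ therefore converges in $L^2$ to

$$-\frac1{\Sigma_{11}}\sum_j(MZ)_{2j}\,e_j\,\pi_j,$$

where $\pi_j$ is the $L^2$ projection of $e_1$ onto the span of $\{v_i:i\in N_j\}$.

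The set $N_j$ contains the parents of each of its members, so this span equals that of $\{e_i:i\in N_j\}$. Hence $\pi_j=e_1$ if $1\in N_j$, and $\pi_j=0$ otherwise. By independence,

$$\sigma_\circ^2\to\sum_{j:\,1\in N_j}M_{2j}^2\,\frac{\Sigma_{jj}}{\Sigma_{11}}.$$

The path condition says that $1\in N_2$, and $M_{22}=1$ by acyclicity. The limit is thus at least $\Sigma_{22}/\Sigma_{11}>0$, which proves (b). ∎

### 6.2 A Unique but Degenerate Minimizer

Let $(x,y)$ be centered Gaussian with unit variances and correlation $\frac12$. Take $\Sigma=I$ and $\epsilon=2\cosh\frac1{16}-2$. This lies outside the model (2), but within the general setting of Section 2.

Write $\theta=(W_{12},W_{21})=(a,b)$, so that $\gamma=a$ and $\theta_\star=(\frac12,\frac12)$. As in Proposition 4, every minimizer lies on the curve $b=1/(16a)$, $a>0$. Up to a constant, the restriction of $f$ to this curve is

$$F(a)=\tfrac12\big(a+b-\tfrac12\big)^2=\frac{(a-\frac14)^4}{2a^2}.$$

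So (R1) holds with $\gamma_\circ=\frac14$, but $F''(\frac14)=0$.

Let $F_n$ be the restriction of $f_n$ to the same curve. By Lemma 2, almost surely $\gamma_n\to\frac14$ and $F_n'(\gamma_n)=0$ for large $n$. Hence

$$(32+o(1))\sqrt n\,\big(\gamma_n-\tfrac14\big)^3=-\sqrt n\,(F_n'-F')(\gamma_n).$$

The right side is linear in $\sqrt n(S_n-S)$, with coefficients continuous in $\gamma_n$. It converges in distribution to a centered normal variable with variance $\operatorname{Var}[(x^2-y^2)/4]>0$.

Thus $n^{1/6}(\gamma_n-\gamma_\circ)$ has a limit law with no atom at zero. Every interval of the form $\gamma_n\pm O_p(n^{-1/2})$, including that of HZ, has coverage tending to zero in this example.
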